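\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Rr}{\mathcal R}
\newcommand{\df}{\mathfrak D}
\newcommand{\Wass}{\mathfrak W}
\newcommand{\Ell}{\mathscr L}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Supp}{\mathrm{Supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}

\title{Chained Generalisation Bounds of Arbitrary Order}
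\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clerico, Shidani, Deligiannidis and Doucet showed that, if the gradient of the loss is regular with respect to a divergence, the expected generalisation error is bounded by a sum of divergences, each weighted by a length-scale $\ee$. We prove that this is the case $\alpha=1$ of a bound with weights $\ee^\alpha$, valid for every order of smoothness $\alpha>0$, every divergence and every convex body in $\R^d$, with dimension-free constants. For non-integer $\alpha$, one fixed sequence of dithered grids determines the worst-case error of every algorithm within a factor $O_\alpha(d^{\alpha/2})$, and no algorithm-independent chained bound can improve the order of this factor. A second extension replaces derivatives by the sensitivity of the loss to an arbitrary Markov noise. For the Wasserstein, total variation and $\chi^2$ divergences it is exact for every algorithm, up to dimension-free constants. On two examples the new bounds have the true order, whereas every bound based on the increments of the loss misses it by an arbitrarily large factor.
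\end{abstract}

\section{Introduction}
A learning algorithm turns a training sample into a hypothesis, which usually fits that sample better than it fits fresh data. Generalisation bounds control this gap. The classical ones depend only on the size of the hypothesis space \citep{vapnik}, and so cannot tell one algorithm from another.

The information-theoretic approach of \citet{russo} and \citet{xu} depends on the algorithm, through the Mutual Information (MI) between the sample $S$ and the output $W$. It has been refined by looking at one datapoint at a time \citep{bu}, by conditioning on a super-sample \citep{steinke}, and by replacing the MI with a Wasserstein distance \citep{lopez,galvez}.

These bounds do not use the fact that nearby hypotheses have similar losses. To exploit it, \citet{asadi} combined the MI with chaining \citep{dudley}. \citet{clerico} then extended the method to a general divergence $\df$. Their main theorem states that, if the gradient of the empirical loss has $\df$-regularity $\xi$ (Definition \ref{def:reg} below), the expected generalisation error satisfies
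\begin{equation}\label{eq:source}
|\G|\le\xi\sum_{k=1}^\infty\ee_{k-1}\,\E[\df(\Pp_S,\Pp_{S|W_k})]\,,
\end{equation}
where the $W_k$ are the projections of $W$ on a refining sequence of $\ee_k$-nets.

Other works have made the chain more flexible. \citet{zhou} used random approximations of $W$, and \citet{chu} chained in the space of measures. \citet{liu25} obtained a rate-distortion integral truncated by the MI, which is sharp for Gaussian processes given the law of the index and an information budget \citep{liu26}. All these results are \emph{first-order bounds}, by which we mean that the loss enters only through an upper bound on the size of its increments $\ell(w,\cdot)-\ell(w',\cdot)$. Such a bound cannot benefit from further smoothness.

Further smoothness has been used outside chaining, together with a Gaussian perturbation of the output. \citet{neu} paid for the perturbation with a sensitivity term, \citet{zhang} and \citet{nakakita} expanded the perturbed loss to second order, and \citet{lugosi} bounded the error of infinitely smooth losses by a smoothed relative entropy.

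\subsection{Our contributions}
We address two questions. \emph{What does \eqref{eq:source} become when the loss is smoother, or rougher, than once differentiable? How close is the resulting bound to the truth, for a given algorithm?}

The first answer is that \emph{regularity of order $\alpha$ turns the weights $\ee_{k-1}$ into $\ee_{k-1}^\alpha$, provided that the nets are randomised so that the low moments of the rounding error do not depend on the point being rounded} (Theorem \ref{thm:main}). For $\alpha=1$ this gives \eqref{eq:source} with the same constant. Theorem \ref{thm:noise} also contains \eqref{eq:source}, and needs no derivatives at all.

The second answer consists of converses that hold for each algorithm separately. For non-integer $\alpha$, dithered grids give the worst-case error within a factor $O_\alpha(d^{\alpha/2})$ (Theorem \ref{thm:two}), and this order is the best possible (Theorem \ref{thm:dim}). If smoothness is measured by noise sensitivity, the factor no longer depends on the dimension, and the condition on the loss is also necessary (Theorem \ref{thm:noisetwo}). Finally, Section \ref{sec:ex} separates the new bounds from all first-order ones.

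Several ingredients are classical. The moment property of repeated dithering comes from quantisation theory \citep{gray}. Multiscale descriptions of dual H\"older norms are standard for scalar functions \citep{meyer}, and \citet{leeb} gave one based on semigroups. The resolvent calculus behind Theorems \ref{thm:noise} and \ref{thm:noisetwo} is that of \citet{komatsu}. The proof of Theorem \ref{thm:dim} extends to higher differences an argument of \citet{khot}. We prove below everything that we use from these sources.

\section{Preliminaries}\label{sec:prel}
The sample $S=(X_1,\dots,X_m)$ has entries in a Polish space $\X$, each with law $\Pp_X$. An algorithm is a Markov kernel that draws a hypothesis $W\in\W$ given $S$. For a bounded measurable loss $\ell$, let $\Ell_s(w)=\frac1m\sum_i\ell(w,x_i)$. The expected generalisation error is $\G=\E_{\Pp_W\otimes\Pp_S}[\Ell_S(W)]-\E_{\Pp_{W,S}}[\Ell_S(W)]$.

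It is convenient to work with a generic variable $Z$ in a Polish space $\Z$, with law $\mu$. For a random variable $Y$ and a bounded measurable $h$, we set
$$\G(Y,h)=\E_{\Pp_Y\otimes\mu}[h(Y,Z)]-\E_{\Pp_{Y,Z}}[h(Y,Z)]\,.$$
Then $\G=\G(W,F)$ for both of the following choices:
\begin{itemize}
\item $Z=S$ and $F(w,s)=\Ell_s(w)$;
\item $Z=X_J$ and $F=\ell$, where $J$ is an independent uniform index \citep[cf.][]{aminian}.
\end{itemize}
We state our theorems for a general pair $(Z,F)$. With the second choice every $F$ is a loss, so that the converses apply to genuine learning problems with any sample size.

\begin{definition}[$\df$-regularity, \citealp{clerico}]\label{def:reg}
Let $\df$ be a measurable map from pairs of probability measures on $\Z$ to $[0,\infty]$. A bounded measurable $f:\Z\to\R$ belongs to $\Rr(\xi)$ if
$$|\E_\mu[f]-\E_\nu[f]|\le\xi\,\df(\mu,\nu)\qquad\text{whenever }\Supp(\nu)\subseteq\Supp(\mu)\,.$$
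A tensor-valued map belongs to $\Rr(\xi)$ if all its evaluations at unit vectors do.
\end{definition}
As shown by \citet{clerico}, $f\in\Rr(\xi)$ in each of these cases: $f(Z)$ is $\xi$-subgaussian and $\df=\sqrt{2\KL(\nu\|\mu)}$; $f$ is $\xi$-Lipschitz and $\df$ is the $1$-Wasserstein distance $\Wass$; $\mathrm{Var}_\mu f\le\xi^2$ and $\df=\sqrt{\chi^2(\nu\|\mu)}$; $|f|\le\xi$ and $\df=2\TV$. Here $\xi>0$.

\subsection{Further notation and conventions}
We write $D(Y)=\E[\df(\mu,\Pp_{Z|Y})]$ and let $0\cdot\infty=0$. Derivatives and Markov kernels act on the hypothesis variable only. The total variation norm of a signed measure $\sigma$ is $\|\sigma\|$. An order $\alpha>0$ is always written as $\alpha=n+\beta$, with $n\ge0$ an integer and $\beta\in(0,1]$. The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$ and may change from line to line.

\begin{lemma}\label{lem:basic}
(i) Let $f_u\in\Rr(\xi_u)$ be a uniformly bounded, jointly measurable family, and $\lambda$ a finite signed measure. Then $\int f_u\,\dd\lambda(u)\in\Rr(\int\xi_u\,\dd|\lambda|(u))$.

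(ii) If $h$ is bounded and $h(y,\cdot)\in\Rr(\xi(y))$ for $\Pp_Y$-almost every $y$, then $|\G(Y,h)|\le\E[\xi(Y)\,\df(\mu,\Pp_{Z|Y})]$.
\end{lemma}
\begin{proof}
Part (i) follows from Fubini's theorem. Part (ii) is the unchained bound of \citet{clerico}: almost surely $\Pp_{Z|Y}$ gives full mass to $\Supp(\mu)$, so Definition \ref{def:reg} applies conditionally on $Y$.
\end{proof}

\section{General framework}\label{sec:fram}
\subsection{Bounds based on the regularity of the loss's higher derivatives}
\begin{assumptions}\label{ass}
The set $\W\subset\R^d$ is a convex body, that is, convex and compact with non-empty interior. For every $z$, the map $w\mapsto F(w,z)$ is $C^n$. The maps $F,\nabla F,\dots,\nabla^nF$ are bounded and measurable on $\W\times\Z$.
\end{assumptions}

\begin{definition}[Regularity of order $\alpha$]
We say that $F$ has regularity $\xi$ of order $\alpha$ if
$$\nabla^nF(w,\cdot)-\nabla^nF(w',\cdot)\in\Rr(\xi\|w-w'\|^\beta)\qquad\text{for all }w,w'\in\W\,.$$
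\end{definition}
For an integer $\alpha=r$, this holds whenever $\nabla^rF$ is bounded, continuous in $w$, and $\nabla^rF(w,\cdot)\in\Rr(\xi)$ for all $w$. Indeed, one can integrate along a segment and use Lemma \ref{lem:basic}(i).

\begin{definition}[Refining chains]\label{def:chain}
Let $\ee_k\downarrow0$. Random vectors $(W_k)_{k\ge0}$ in $\R^d$ form an $\{\ee_k\}$-refining chain of degree $n$ if $\|W_k-W\|\le\ee_k$ for all $k\ge 0$ and, for all $k\ge1$:
\begin{itemize}
\item[(a)] $\|W_{k-1}-W_k\|\le\ee_{k-1}$;
\item[(b)] $W_{k-1}$ is conditionally independent of $(W,Z)$ given $W_k$;
\item[(c)] $\E[p(W_{k-1}-W_k)\,|\,W_k]$ is almost surely constant, for every polynomial $p$ of degree at most $n$.
\end{itemize}
\end{definition}
Condition (c) is empty for $n=0$, and holds for $n=1$ if each rounding is unbiased. The $W_k$ need not lie in $\W$. Finite-valued chains of every degree are constructed in Section \ref{sec:conc}. Our main result is the following.

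\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass}, let $F$ have regularity $\xi$ of order $\alpha$. For every $\{\ee_k\}$-refining chain of degree $n$,
$$|\G|\le\G_0+\frac{(2^{n+1}-1)(n+2)^n}{n!}\;\xi\sum_{k=1}^\infty\ee_{k-1}^\alpha\,D(W_k)\,.$$
Here $\G_0=0$ if $W_0$ is independent of $Z$. In general, if $\nabla^jF(w,\cdot)\in\Rr(\xi_j)$ for all $w\in\W$ and $j\le n$, one can take
$$\G_0=(2^{n+1}-1)\sum_{j=0}^n\frac{((n+1)\ee_0)^j}{j!}\,\xi_j\;D(W_0)\,.$$
\end{theorem}
\begin{proof}[Proof sketch]
At level $k$ we estimate $F(W,z)$ by a Taylor polynomial of $F$ centred near $W_k$, corrected for the rounding noise. By (c), two consecutive estimates have the same conditional mean when they are built from the same polynomial. Each term of the telescopic sum therefore involves only the difference of two neighbouring Taylor polynomials, which has regularity of order $\xi\ee_{k-1}^\alpha$. The details are in Appendix \ref{app:main}.
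\end{proof}

For $\alpha=1$ the constant equals $1$. Projections on a refining sequence of nets form a chain of degree $0$ with $W_0$ constant, so we recover \eqref{eq:source}.

Condition (c) cannot be dropped. Take $m=1$, $\W=\X=[-1,1]$, $\ell(w,x)=\frac12(w-x)^2$ and $W=X$, as in the first example of \citet{clerico}. This loss has regularity $0$ of order $2$. With ordinary nets the bound would read $\G=0$, whereas $\G=\mathrm{Var}(X)$.

\subsection{Bounds based on the regularity of the loss's noise sensitivity}\label{sec:noise}
We now let $\W$ be any standard Borel space, and $(P_u)_{u\ge0}$ any jointly measurable Markov semigroup on it. We call a bounded measurable $F$ \emph{admissible} if $P_uF\to F$ pointwise as $u\to0$. Let
$$R_t=\int_0^\infty e^{-u}P_{tu}\,\dd u\,.$$
This kernel runs the noise for an exponential time with mean $t$, which is not revealed. The function $(\Id-R_t)F$ is the average change of $F$ under the noise, and $(\Id-R_t)^bF$ is its analogue of order $b$. For instance, with Brownian noise and $F$ smooth with bounded derivatives, $(\Id-R_t)^bF=(-t/2)^bR_t^b\Delta^bF$. Increments in different directions are allowed to cancel here.

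\begin{theorem}\label{thm:noise}
Fix integers $a,b\ge1$ and $\tau>0$, and draw $Y_t$ from $R_t^a(W,\cdot)$ given $(W,Z)$. Let $F$ be admissible and $\omega$ measurable, with $F(w,\cdot)\in\Rr(\xi_0)$ and $(\Id-R_t)^bF(w,\cdot)\in\Rr(\omega(t,w))$ for all $w$ and $t\le\tau$. Then
$$|\G|\le\binom{a+b-1}{a}\left(2^{b-1}\xi_0\,D(Y_\tau)+a\int_0^\tau\E\big[\omega(t,Y_t)\,\df(\mu,\Pp_{Z|Y_t})\big]\,\frac{\dd t}t\right).$$
If $\G(W,P_uF)\to0$ as $u\to\infty$, one can take $\tau=\infty$ and drop both the first term and the condition involving $\xi_0$.
\end{theorem}
The proof is in Appendix \ref{app:noise}. There we also show that \eqref{eq:source} follows, with its constant, from a noise that jumps from each net to the next coarser one.

\section{Concrete examples: MI and Wasserstein bounds}\label{sec:conc}
We first need explicit chains. Floors $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ are taken coordinatewise.
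\begin{definition}[Dithered grids]
Fix an integer $q\ge1$ and let $h_k=2^{-k}/(q\sqrt d)$. Let $U_1,\dots,U_q$ be uniform on $[0,1)^d$, independent of each other and of $(W,Z)$. The dithered grids of degree $q$ are given by
$$W_k=h_k\lfloor W/h_k+V_k\rfloor\,,\qquad V_k=\sum_{i=1}^q\{2^kU_i\}\,.$$
We write $\Lambda_kf(w)=\E[f(h_k\lfloor w/h_k+V_k\rfloor)]$.
\end{definition}
\begin{lemma}\label{lem:grid}
(i) The dithered grids form a $\{2^{-k}\}$-refining chain of degree $q$. If $\W$ is bounded, each $W_k$ takes finitely many values.

(ii) Let $q=3p$. For bounded $f$, the function $\Lambda_kf$ is $C^p$. For $j\le p$ and unit vectors $v_1,\dots,v_j$, the map $f\mapsto\nabla^j\Lambda_kf(w)[v_1,\dots,v_j]$ is integration against a signed measure of norm at most $(3/h_k)^j$.
\end{lemma}
The proof is in Appendix \ref{app:grid}. For the rest of this section, $\W$ is a convex body, $\ell$ is $C^r$ in $w$ with bounded derivatives, and $(W_k)$ are dithered grids of degree $q\ge r\ge1$. The conditions below are imposed on $\nabla^j\ell(w,\cdot)[v_1,\dots,v_j]$, for all $0\le j\le r$, all $w\in\W$ and all unit vectors $v_i$.

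\begin{proposition}[Chained MI bound of order $r$]
Let $\Pp_S=\Pp_X^{\otimes m}$. If the derivatives are $\xi$-subgaussian under $\Pp_X$, then
$$|\G|\le\frac{C_r\,\xi}{\sqrt m}\sum_{k=0}^\infty2^{-rk}\sqrt{I(W_k;S)}\,.$$
\end{proposition}
\begin{proof}
The derivatives of $\Ell_S$ are $(\xi/\sqrt m)$-subgaussian. Apply Theorem \ref{thm:main} with $Z=S$, $\alpha=r$ and $\df=\sqrt{2\KL}$, followed by Jensen's inequality.
\end{proof}

\begin{proposition}[Chained Wasserstein bound of order $r$]
Give $\X^m$ the metric $(\sum_id_\X(x_i,x_i')^2)^{1/2}$. If the derivatives are $\xi$-Lipschitz on $\X$, then
$$|\G|\le C_r\,\xi\sum_{k=0}^\infty2^{-rk}\,\E[\Wass(\Pp_X,\Pp_{X_J|W_k})]\le\frac{C_r\,\xi}{\sqrt m}\sum_{k=0}^\infty2^{-rk}\,\E[\Wass(\Pp_S,\Pp_{S|W_k})]\,.$$
\end{proposition}
\begin{proof}
The first inequality is Theorem \ref{thm:main} with $Z=X_J$. A coupling of two samples induces a coupling of their $J$-th entries, and its cost is smaller by a factor $\sqrt m$ by the Cauchy--Schwarz inequality.
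\end{proof}

The new weights can also turn an infinite bound into a finite one. Suppose that the sample is i.i.d.\ and the derivatives have variance at most $\xi^2$. The quantity $\E[\chi^2(\Pp_{S|W_k}\|\Pp_S)]$ is at most the number of values of $W_k$, which is $O(2^{kd})$. For $r>d/2$, Theorem \ref{thm:main} thus gives $|\G|\le C\xi/\sqrt m$ for every algorithm, with $C$ depending only on $r$, $q$ and $\W$. This is the threshold of the Sobolev embedding. In contrast, consider a deterministic algorithm whose output has a bounded density. A cell of an $\ee_k$-net has probability $p=O(\ee_k^d)$ and $\chi^2$ divergence $1/p-1$. For $d\ge2$, the $\chi^2$ version of \eqref{eq:source} is then infinite for every choice of nets.

\section{Comparison with the worst-case error}\label{sec:conv}
We now fix the algorithm and the data distribution, and ask for the largest error over a class of losses. The proofs for this section are in Appendix \ref{app:conv}.

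\subsection{Smoothness measured by derivatives}
A divergence can be larger than its regular functions require, so we introduce
$$\df^\circ(\mu,\nu)=\sup\{|\E_\mu[f]-\E_\nu[f]|:f\in\Rr(1)\}\,.$$
For $\Supp(\nu)\subseteq\Supp(\mu)$ we have $\df^\circ\le\df$, and the two define the same classes $\Rr(\xi)$. They coincide for $\Wass$, $2\TV$ and $\sqrt{\chi^2}$ (Appendix \ref{app:tech}).

Let $\mathcal H_\alpha$ be the class of all $F$ that satisfy Assumptions \ref{ass}, have regularity $1$ of order $\alpha$, and have $\nabla^jF(w,\cdot)\in\Rr(1)$ for all $w$ and $j\le n$. Using the dithered grids of degree $3(n+1)$, set
$$\G_\alpha^*=\sup_{F\in\mathcal H_\alpha}|\G(W,F)|\,,\qquad\B_\alpha=\sum_{k=0}^\infty2^{-\alpha k}\,\E[\df^\circ(\mu,\Pp_{Z|W_k})]\,.$$

\begin{theorem}\label{thm:two}
Let $\alpha>0$ be a non-integer. For every divergence, every convex body $\W\subset\R^d$ and every law of $(W,Z)$,
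$$c_\alpha\,d^{-\alpha/2}\,\B_\alpha\le\G_\alpha^*\le C_\alpha\,\B_\alpha\,.$$
For integer $\alpha$ the upper bound still holds, and the lower bound holds with $\B_\alpha$ replaced by the supremum of its terms.
\end{theorem}

The grids do not depend on the algorithm, the data or the divergence. The next result shows that, among chained bounds with fixed channels and weights, their dependence on the dimension is optimal.

\begin{theorem}\label{thm:dim}
Let $\alpha>0$, let $\W$ be the unit ball of $\R^d$, let $\mu$ be uniform on $\{-1,1\}$, and let $\df=\Wass$. Fix weights $c_k\ge0$ and Markov kernels $\Gamma_k$ from $\W$ to standard Borel spaces, and draw $Y_k$ from $\Gamma_k(W,\cdot)$. If
$$\G_\alpha^*\le\sum_kc_k\,D(Y_k)\le\kappa\,\G_\alpha^*$$
for every algorithm $\Pp_{W|Z}$, then $\kappa\ge c_\alpha\,d^{\alpha/2}$.
\end{theorem}

Some restriction on integer orders in Theorem \ref{thm:two} is unavoidable. The proof of Theorem \ref{thm:dim} shows that for $\alpha=1$ a finite $\kappa$ would embed the transport norm on $\W$ into $L^1$ with finite distortion. This is impossible for $d\ge2$ \citep{naor}.

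\subsection{Smoothness measured by noise sensitivity}
The factor $d^{\alpha/2}$ disappears when the class of losses is defined through the noise. We return to the setting of Section \ref{sec:noise} and suppose that
\begin{equation}\label{eq:ipm}
\df(\mu,\nu)=\sup_{f\in\Phi}\,(\E_\mu[f]-\E_\nu[f])
\end{equation}
for a countable family $\Phi=-\Phi$ of bounded measurable functions. This covers $\Wass$, $2\TV$ and $\sqrt{\chi^2}$ (Appendix \ref{app:tech}).

Fix an integer $b\ge1$ and $\theta\in(0,b)$, and draw $Y_t$ from $R_t^b(W,\cdot)$. Let $\mathcal N_\theta$ be the class of admissible $F$ with $F(w,\cdot)\in\Rr(1)$ and $(\Id-R_t)^bF(w,\cdot)\in\Rr(t^\theta)$, for all $w$ and $t\le1$. Set
$$\mathcal J_\theta=\int_0^1t^{\theta-1}D(Y_t)\,\dd t\,,\qquad\kappa_\theta=\frac{2^b\,b}{\theta(b-\theta)}\,.$$

\begin{theorem}\label{thm:noisetwo}
(i) For every semigroup and every law of $(W,Z)$,
$$\frac{\mathcal J_\theta}{\kappa_\theta}\le\sup_{F\in\mathcal N_\theta}|\G(W,F)|\le\binom{2b-1}{b}\big(b+2^{b-1}\theta\big)\,\mathcal J_\theta\,.$$
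(ii) Let $F$ be bounded and measurable, with $|\G(W,F)|\le\mathcal J_\theta$ for every algorithm $\Pp_{W|Z}$. Then, for all $w\in\W$, all $s>0$, and all $\nu$ with a bounded density with respect to $\mu$,
$$\big|(\E_\mu-\E_\nu)[(\Id-R_s)^bF(w,\cdot)]\big|\le\kappa_\theta\,s^\theta\,\df(\mu,\nu)\,.$$
\end{theorem}
For example, with $b=1$ and $\theta=1/2$ the worst-case error lies between $\frac18\mathcal J_\theta$ and $\frac32\mathcal J_\theta$, whatever the space, the noise and the algorithm. Part (ii) says that the sensitivity condition is necessary for the chained bound.

\section{Comparison between first-order and higher-order bounds}\label{sec:ex}
A first-order bound for a loss $\ell$ is also valid for every loss $\tilde\ell$ with smaller increments. It is thus at least the error $|\tilde\G|$ of the same algorithm under $\tilde\ell$, whichever metric, nets or couplings it uses. This applies to \eqref{eq:source} and to the chained bounds of \citet{asadi}, \citet{zhou}, \citet{chu} and \citet{liu25}. In both examples below the sample is i.i.d.\ and $\bar X$ is its mean. The computations are in Appendix \ref{app:toy}.

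\paragraph{Example 1}
Let $\W=[0,1]$, let $X$ be uniform on $\{-1,1\}$, and let $m$ be odd. Fix a non-integer $\alpha>1$, put $r=n+1$, and take $\ell(w,x)=x(w+w^\alpha)$. For $\delta\le1/r$, the algorithm outputs $W=\delta B$, where $B$ is $\mathrm{Binomial}(r,\frac12)$ conditioned on $(-1)^B=\mathrm{sign}(\bar X)$. When $r=2$, this is the unbiased rounding of the number $\delta$ to a grid whose offset depends on the data.

Here $|\G|$ has order $\delta^\alpha/\sqrt m$, and so does the Wasserstein bound of Theorem \ref{thm:main}. Every first-order bound is at least $\delta/(\pi\sqrt{3m})$. With $\delta=1/m$, the two rates are $m^{-\alpha-1/2}$ and $m^{-3/2}$.

\paragraph{Example 2}
Let $\W=\X$ be the unit circle in $\mathbb C=\R^2$, and let $X$ be uniform. Fix $\alpha>1$ and take
$$\ell(w,x)=-x\cdot\psi(w)\,,\qquad\psi(w)=w+\frac{2^{\alpha-1}-1}2\sum_{j\ge1}2^{-\alpha j}\,w^{2^j}\,.$$
Let $N\ge2$ be a power of two. The algorithm returns a uniformly random $N$-th root of $\bar X/|\bar X|$, as a randomly initialised method might choose among $N$ symmetric solutions.

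Now $I(W;S)=\infty$. The error has order $N^{-\alpha}/\sqrt m$, and so does the MI bound given by Theorem \ref{thm:noise} with Brownian noise. Every first-order bound is at least $1/(2N\sqrt{3m})$.

\section{Conclusion}
The passage from the loss to its gradient is one step in a scale of chained bounds, indexed by the order of smoothness. Along this scale the bounds admit converses for every algorithm, with optimal dependence on the dimension for H\"older classes and with no such dependence for classes defined by noise sensitivity.

Some limits remain. The larger exponents require a smoother loss. At integer orders our converse matches the largest term of the sum only, and for the $\KL$ divergence it concerns $\df^\circ$ rather than the MI itself. We have also not tried to optimise the dependence of the constants on $\alpha$.

\appendix
\section{Omitted proofs of Sections \ref{sec:fram} and \ref{sec:conc}}
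\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
For $c\in\W$ and $u\in\R^d$, let
$$T_c(u,z)=\sum_{j=0}^n\frac1{j!}\nabla^jF(c,z)[(u-c)^{\otimes j}]\,.$$
We start with the usual comparison of two Taylor polynomials, stated in terms of regularity.

\begin{lemma}\label{lem:taylor}
Let $c,c'\in\W$ and $\delta=\|c-c'\|$. For every $u\in\R^d$,
$$T_c(u,\cdot)-T_{c'}(u,\cdot)\in\Rr\big(\xi\,\delta^\beta(\delta+\|u-c\|)^n/n!\big)\,.$$
\end{lemma}
\begin{proof}
Expanding the polynomial $T_c-T_{c'}$ around $c$ gives
$$T_c(u,\cdot)-T_{c'}(u,\cdot)=\sum_{j=0}^n\frac1{j!}E_j[(u-c)^{\otimes j}]\,,\qquad E_j=\nabla^jF(c,\cdot)-\nabla^jT_{c'}(c,\cdot)\,.$$
By hypothesis $E_n\in\Rr(\xi\delta^\beta)$. For $p=n-j\ge1$, Taylor's formula for $\nabla^jF$ reads
$$E_j=\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}\Big(\nabla^nF(c'+t(c-c'),\cdot)-\nabla^nF(c',\cdot)\Big)[(c-c')^{\otimes p}]\,\dd t\,.$$
Lemma \ref{lem:basic}(i) gives $E_j\in\Rr(\xi\delta^{n-j+\beta}/(n-j)!)$, and we conclude by the binomial theorem.
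\end{proof}

\paragraph{Removing the rounding noise.}
On polynomials of degree at most $n$, define the commuting operators
$$M_kp(y)=\E[p(y+W_k-W)]\,,\qquad Q_kp(y)=\E[p(y+W_{k-1}-W_k)]\,.$$
By (b) and (c), the conditional moments of $W_{k-1}-W_k$ up to order $n$, given $(W,W_k)$, equal the unconditional ones. Hence
\begin{equation}\label{eq:MQ}
M_{k-1}=M_kQ_k\,,\qquad\E[p(W_{k-1})\,|\,W_k=y]=Q_kp(y)\,.
\end{equation}
As the space of polynomials is finite-dimensional, for almost every $y$ the second identity holds for all $p$ at once.

The operator $\Id-M_k$ lowers the degree and annihilates constants, so $(\Id-M_k)^{n+1}=0$. Expanding this identity shows that $M_k$ is invertible, with
$$M_k^{-1}=\sum_{i=0}^n(-1)^i\binom{n+1}{i+1}M_k^i\,.$$
Thus $M_k^{-1}p(y)=\int p(y+u)\,\dd\lambda_k(u)$ for a signed measure $\lambda_k$ of total mass $1$, with $\|\lambda_k\|\le2^{n+1}-1$, supported in $\{\|u\|\le n\ee_k\}$.

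\paragraph{The telescopic sum.}
Let $\Pi$ be the Euclidean projection on $\W$, which is $1$-Lipschitz. For $y$ within distance $\ee_k$ of $\W$, define
$$H_k(y,z)=\int T_{\Pi y}(y+u,z)\,\dd\lambda_k(u)\,.$$
In this integral $\|y+u-\Pi y\|\le(n+1)\ee_k$. Since the derivatives of $F$ are bounded, the $H_k$ are uniformly bounded and $H_k(y,z)-F(\Pi y,z)=O(\ee_k)$. Moreover $\Pi W_k\to W$. So $H_k(W_k,z)\to F(W,z)$ for every $z$, and $\G(W_k,H_k)\to\G$ by dominated convergence.

By (b), we have $\G(W_k,H_k)-\G(W_{k-1},H_{k-1})=\G(W_k,g_k)$, where
$$g_k(y,z)=H_k(y,z)-\E[H_{k-1}(W_{k-1},z)\,|\,W_k=y]\,.$$
It follows that
\begin{equation}\label{eq:tele}
|\G|\le|\G(W_0,H_0)|+\sum_{k=1}^\infty|\G(W_k,g_k)|\,.
\end{equation}

\paragraph{Regularity of the terms.}
By \eqref{eq:MQ}, $M_k^{-1}=Q_kM_{k-1}^{-1}$. Applying this to the polynomial $T_{\Pi y}(\cdot,z)$, we get
$$H_k(y,z)=\E\left[\int T_{\Pi y}(W_{k-1}+u,z)\,\dd\lambda_{k-1}(u)\,\middle|\,W_k=y\right],$$
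and therefore
$$g_k(y,z)=\E\left[\int\big(T_{\Pi y}-T_{\Pi W_{k-1}}\big)(W_{k-1}+u,z)\,\dd\lambda_{k-1}(u)\,\middle|\,W_k=y\right].$$
We use Lemma \ref{lem:taylor} with $c=\Pi W_{k-1}$ and $c'=\Pi y$. Here $\delta\le\ee_{k-1}$ by (a), and $\|W_{k-1}+u-c\|\le(n+1)\ee_{k-1}$. By Lemma \ref{lem:basic}(i), for almost every $y$,
$$g_k(y,\cdot)\in\Rr\left(\frac{(2^{n+1}-1)(n+2)^n}{n!}\,\xi\,\ee_{k-1}^\alpha\right).$$
Lemma \ref{lem:basic}(ii) now bounds the series in \eqref{eq:tele}.

The first term of \eqref{eq:tele} vanishes if $W_0$ is independent of $Z$. In general $H_0(y,\cdot)\in\Rr\big(\|\lambda_0\|\sum_{j\le n}\xi_j((n+1)\ee_0)^j/j!\big)$, and Lemma \ref{lem:basic}(ii) gives the stated value of $\G_0$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}\label{app:noise}
The kernel $R_t$ is the mixture of the $P_u$ with density $t^{-1}e^{-u/t}$. Composing mixtures convolves their densities, so the $R_t$ commute. The identities
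\begin{equation}\label{eq:res}
t\,\partial_tR_t=-R_t(\Id-R_t)\,,\qquad t\,(\Id-R_s)R_t=s\,(\Id-R_t)R_s
\end{equation}
hold already for the mixing measures, as one checks on their Laplace transforms $(1+t\lambda)^{-1}$. The derivative is in total variation norm.

Consider the incomplete beta polynomial
$$\varphi(x)=x^a\sum_{j=0}^{b-1}\binom{a+j-1}{j}(1-x)^j\,.$$
It satisfies $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'(x)=a\binom{a+b-1}{a}x^{a-1}(1-x)^{b-1}$. Admissibility gives $R_t^jF\to F$ as $t\to0$ for each $j$, so $\varphi(R_t)F\to F$ boundedly. Integrating the first identity of \eqref{eq:res}, we obtain
$$\G=\G(W,\varphi(R_\tau)F)+a\binom{a+b-1}{a}\lim_{s\to0}\int_s^\tau\G\big(W,R_t^a(\Id-R_t)^bF\big)\,\frac{\dd t}t\,.$$
Since $\G(W,R_t^ah)=\G(Y_t,h)$, Lemma \ref{lem:basic}(ii) bounds the integrand as claimed.

The first term equals $\G(Y_\tau,h)$ with $h=\sum_{j<b}\binom{a+j-1}{j}(\Id-R_\tau)^jF$. The coefficients sum to $\binom{a+b-1}{a}$, and $(\Id-R_\tau)^jF(w,\cdot)\in\Rr(2^{b-1}\xi_0)$. This proves the first statement. If $\G(W,P_uF)\to0$, then $\G(W,R_\tau^jF)\to0$ as $\tau\to\infty$ for each $j\ge1$. As $\varphi(0)=0$, the first term vanishes in the limit. \qed

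\paragraph{Recovering \eqref{eq:source}.}
Let $\pi_k$ be the projections on a refining sequence of nets, so that $W_k=\pi_k(W)$ and $W_{k-1}=\pi_{k-1}(W_k)$. Let $F$ have regularity $\xi$ of order $1$, and fix $K$. On the finite set $\{(k,w):k\le K,\ w\in\pi_k(\W)\}$, let the noise jump from $(k,w)$ to $(k-1,\pi_{k-1}(w))$ at rate $1/\ee_{k-1}$. The single state of level $0$ is absorbing, so we can take $\tau=\infty$. We start from $(K,W_K)$ and set $F((k,w),z)=F(w,z)$.

If $\mathcal A$ is the generator, then $\mathcal AF\in\Rr(\xi)$ at every state. Hence $(\Id-R_t)F=-tR_t\mathcal AF$ lies in $\Rr(\xi t)$, and it vanishes at level $0$. The level process is independent of $(W,Z)$, and spends an expected time $\ee_{k-1}$ at level $k$, where the state is $(k,W_k)$. Finally, $Y_t$ is the state at time $t\gamma$, where $\gamma$ is Gamma distributed with shape $a$, so that $\E[1/\gamma]=1/(a-1)$. For $b=1$ and $a\ge2$, Theorem \ref{thm:noise} gives
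$$|\G(W_K,F)|\le\frac a{a-1}\,\xi\sum_{k=1}^K\ee_{k-1}D(W_k)\,.$$
Letting $a\to\infty$ and then $K\to\infty$ yields \eqref{eq:source}.

\subsection{Proof of Lemma \ref{lem:grid}}\label{app:grid}
(i) Each coordinate of $W_k-W$ lies in $[-h_k,qh_k]$. Hence $\|W_k-W\|\le2^{-k}$, and $W_k$ has finite range when $\W$ is bounded.

Let $A_k=W_k/h_k$, and let $B$ be the sum over $i$ of the vectors of $k$-th binary digits of $U_i$. Then $B$ has independent $\mathrm{Binomial}(q,\frac12)$ coordinates and is independent of $(W,Z,V_k)$. Also $V_{k-1}=(V_k+B)/2$, so that
$$A_{k-1}=\lfloor(A_k+B)/2\rfloor\,.$$
This proves (b). In each coordinate, $(W_{k-1}-W_k)/h_k$ equals $B$ if $A_k+B$ is even, and $B-1$ otherwise. This proves (a).

The coordinates are conditionally independent given $A_k$, so it suffices to check (c) for $d=1$. For a polynomial $p$ of degree at most $q$,
$$\E\left[p\Big(\frac{W_{k-1}-W_k}{h_k}\Big)\,\middle|\,A_k\right]=\frac12\E[p(B)+p(B-1)]+\frac{(-1)^{A_k}}2\,\E\big[(-1)^B(p(B)-p(B-1))\big]\,.$$
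The last expectation is a multiple of the $q$-th finite difference of a polynomial of degree less than $q$, so it is zero.

(ii) Let $g$ be the density of the sum of three independent uniforms on $[0,1]$. It is $C^1$, symmetric about $3/2$, and equal to $x^2/2$ on $[0,1]$. On $[1,2]$ we have $g\ge1/2$ and $|g'|\le1$. Thus $\int g'^2/g\le6$.

Let $\rho=g^{\otimes d}$. Under $\rho$, the variables $(g'/g)(y_i)$ are independent and centred. For a unit vector $v$, it follows that
$$\|\partial_v\rho\|_{L^1}=\E_\rho\Big|\sum_iv_i\,(g'/g)(y_i)\Big|\le\sqrt6\le3\,.$$
Since $V_k$ has density $\rho^{*p}$, we have $\Lambda_kf(w)=\int f(h_k\lfloor y\rfloor)\,\rho^{*p}(y-w/h_k)\,\dd y$. The claim follows by placing each of the $j$ derivatives on a different factor of the convolution. \qed

\section{Omitted proofs of Section \ref{sec:conv}}\label{app:conv}
\subsection{Proof of Theorem \ref{thm:two}}
The upper bound is Theorem \ref{thm:main} for $\df^\circ$. No measurability of $\df^\circ$ is needed, because each $W_k$ has finite range.

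For the lower bound, fix $K$. For each $k\le K$ and each possible value $y$ of $W_k$, choose $f_k(y,\cdot)\in\Rr(1)$. Set $f_k=0$ at the other grid points, and let
$$F=\sum_{k=0}^Kh_k^\alpha\,\Lambda_kf_k\,,\qquad\text{so that}\qquad\G(W,F)=\sum_{k=0}^Kh_k^\alpha\,\G(W_k,f_k)\,.$$
By the definition of $\df^\circ$, the supremum of the last sum over the $f_k$ and over $K$ is $(3(n+1)\sqrt d)^{-\alpha}\B_\alpha$. It remains to show that $F/C_\alpha\in\mathcal H_\alpha$.

By Lemmas \ref{lem:grid}(ii) and \ref{lem:basic}(i), $\nabla^j\Lambda_kf_k(w,\cdot)\in\Rr((3/h_k)^j)$ for $j\le n+1$. Since $h_k\le2^{-k}$, this gives $\nabla^jF(w,\cdot)\in\Rr(3^n/(1-2^{-\beta}))$ for $j\le n$.

Now let $\delta=\|w-w'\|$. We estimate the increment of $\nabla^n\Lambda_kf_k$ by the triangle inequality if $h_k\le\delta$, and by integrating the next derivative otherwise. This shows that $\nabla^nF(w,\cdot)-\nabla^nF(w',\cdot)$ has regularity
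$$3^{n+1}\sum_kh_k^\beta\min\{1,\delta/h_k\}\le3^{n+1}\left(\frac1{1-2^{-\beta}}+\frac1{1-2^{\beta-1}}\right)\delta^\beta\,,$$
which proves the claim for $\beta<1$. For $\beta=1$ we keep a single index $k$ in the definition of $F$, and the left side is then at most $3^{n+1}\delta$. \qed

\subsection{Proof of Theorem \ref{thm:dim}}
\paragraph{Reduction to two norms.}
Here $\df(\mu,\nu)=|\E_\nu[Z]|$. Every $F$ has the form $\psi_0(w)+z\psi(w)$, and $\psi_0$ affects neither $\G$ nor the regularity. The conditions defining $\mathcal H_\alpha$ say that, in operator norm, $\|\nabla^j\psi\|\le1$ for $j\le n$ and $\|\nabla^n\psi(w)-\nabla^n\psi(w')\|\le\|w-w'\|^\beta$. Call $\Psi$ the set of such $\psi$.

For a signed measure $\sigma$ on $\W$ with total mass zero, let
$$\|\sigma\|_*=\sup_{\psi\in\Psi}\Big|\int\psi\,\dd\sigma\Big|\,,\qquad\|\sigma\|_\B=\sum_kc_k\|\sigma\Gamma_k\|\,.$$
If $\|\sigma\|=1$, take $W\sim|\sigma|$ and $Z=\frac{\dd\sigma}{\dd|\sigma|}(W)$. Then $Z$ is uniform on $\{-1,1\}$, $\G_\alpha^*=\|\sigma\|_*$, and $D(Y_k)=\E|\E[Z|Y_k]|=\|\sigma\Gamma_k\|$. By homogeneity,
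\begin{equation}\label{eq:norms}
\|\sigma\|_*\le\|\sigma\|_\B\le\kappa\|\sigma\|_*
\end{equation}
for all such $\sigma$. In particular $\kappa\ge1$, so we may assume that $d$ is large.

\paragraph{A code and its cosets.}
Let $\Cc$ be a uniformly random subspace of $\mathbb F_2^d$ of dimension $\lfloor d/2\rfloor$. A given non-zero vector lies in $\Cc\cup\Cc^\perp$ with probability at most $2^{2-d/2}$, and at most $2^{0.47d}$ vectors have Hamming weight below $d/10$. For large $d$ we can therefore fix $\Cc$ so that all non-zero vectors of $\Cc$ and of $\Cc^\perp$ have weight at least $d/10$.

Map $\mathbb F_2^d=\{0,1\}^d$ into $\W$ by $\iota(x)=x/\sqrt d$. Let $\sigma_x$ be the uniform law on $\iota(x+\Cc)$ minus the uniform law on $\iota(\mathbb F_2^d)$. For a function $g$ on $\mathbb F_2^d$, write $\partial_ig(x)=g(x+e_i)-g(x)$. Below, $x$, $x'$ and all indices are independent and uniform.

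\paragraph{A Poincar\'e inequality of order $n+1$.}
Let $g$ be real and invariant under translations by $\Cc$. Its Walsh coefficients vanish outside $\Cc^\perp$. Writing $|u|$ for the Hamming weight, we get
$$\E(\partial_ig(x))^2=\sum_u\frac{4|u|}d\,\hat g(u)^2\ge\frac25\mathrm{Var}(g)=\frac15\E(g(x)-g(x'))^2\,.$$
Applying this to the indicators of $\{g>s\}$ and integrating over $s$ gives $\E|\partial_ig(x)|\ge\frac15\E|g(x)-g(x')|\ge\frac15\E|g-\E g|$.

Let $(\eta_x)$ be a $\Cc$-invariant family of signed measures of mass zero, with $\E\eta_x=0$. We apply the last inequality pointwise to the densities of the $\eta_x\Gamma_k$ with respect to a common dominating measure. Integrating and summing over $k$ gives $\E\|\partial_i\eta_x\|_\B\ge\frac15\E\|\eta_x\|_\B$. For each $i$, the family $(\partial_i\eta_x)$ is again invariant and centred. Iterating, and using \eqref{eq:norms} on both sides, we find
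\begin{equation}\label{eq:poinc}
\kappa\,\E\|\partial_{i_0}\cdots\partial_{i_n}\sigma_x\|_*\ge5^{-(n+1)}\,\E\|\sigma_x\|_*\,.
\end{equation}

\paragraph{The right side of \eqref{eq:poinc} is large.}
Fix $y$ of weight $\lfloor d/20\rfloor\ge d/25$. The points of $\iota(x+\Cc)$ and $\iota(x+y+\Cc)$ are all at mutual distance at least $1/5$. Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1/200,\infty)$, and let
$$\psi(w)=\sum_{c\in\Cc}\chi\big(\|w-\iota(x+c)\|^2\big)\,.$$
The summands have disjoint supports. On each support the squared distance has gradient of norm at most $1$, Hessian $2\,\Id$, and no higher derivatives. So the derivatives of $\psi$ up to order $n+1$ have operator norms bounded independently of $d$, and $c_\alpha\psi\in\Psi$. Since $\int\psi\,\dd(\sigma_x-\sigma_{x+y})=1$, we get
$$2\,\E\|\sigma_x\|_*\ge\E\|\sigma_x-\sigma_{x+y}\|_*\ge c_\alpha\,.$$

\paragraph{The left side of \eqref{eq:poinc} is small.}
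For $\psi\in\Psi$, the integral of $\psi$ against $\partial_{i_0}\cdots\partial_{i_n}\sigma_x$ is an average of values of $\partial_{i_0}\cdots\partial_{i_n}(\psi\circ\iota)$. If the indices are distinct, each value is a mixed difference of $\psi$ of order $n+1$, with steps of length $d^{-1/2}$. Its modulus is at most $d^{-n/2}d^{-\beta/2}=d^{-\alpha/2}$.

If the indices take only $j\le n$ distinct values, the identity $\partial_i^2=-2\partial_i$ gives the bound $2^nd^{-j/2}$. This event has probability at most $(n+1)^{n+1}d^{\,j-n-1}$, and $d^{\,j/2-n-1}\le d^{-\alpha/2}$. Hence $\E\|\partial_{i_0}\cdots\partial_{i_n}\sigma_x\|_*\le C_\alpha d^{-\alpha/2}$.

Inserting the two estimates in \eqref{eq:poinc} gives $\kappa\ge c_\alpha d^{\alpha/2}$. \qed

\subsection{Proof of Theorem \ref{thm:noisetwo}}
By \eqref{eq:res}, the signed kernel $(\Id-R_s)R_t$ has norm at most $2\min\{1,s/t\}$. Taking $b$-th powers, for every $w$ we have
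\begin{equation}\label{eq:ortho}
\int_0^1t^{\theta-1}\big\|(\Id-R_s)^bR_t^b(w,\cdot)\big\|\,\dd t\le2^bs^\theta\Big(\frac1\theta+\frac1{b-\theta}\Big)=\kappa_\theta\,s^\theta\,.
\end{equation}

\paragraph{Upper bound in (i).}
For $s<t$, \eqref{eq:res} gives $R_t=R_s\big(\frac st\Id+(1-\frac st)R_t\big)$. So $Y_t$ can be obtained by passing $Y_s$ through a Markov kernel. By \eqref{eq:ipm} and Jensen's inequality, $D(Y_t)\le D(Y_s)$. Hence $D(Y_1)\le\theta\mathcal J_\theta$, and we conclude by Theorem \ref{thm:noise} with $a=b$ and $\tau=1$.

\paragraph{Lower bound in (i).}
Enumerate $\Phi$ and fix $K$. Among its first $K$ elements, let $f_t(y,\cdot)$ be the first one that maximises $\E_\mu[f]-\E[f(Z)|Y_t=y]$. This choice is bounded and jointly measurable (Appendix \ref{app:tech}). Define
$$F=\int_0^1t^{\theta-1}R_t^bf_t\,\dd t\,.$$
Then $\G(W,F)=\int_0^1t^{\theta-1}\G(Y_t,f_t)\,\dd t$, which tends to $\mathcal J_\theta$ as $K\to\infty$ by monotone convergence.

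By Lemma \ref{lem:basic}(i) and \eqref{eq:ortho}, $(\Id-R_s)^bF(w,\cdot)\in\Rr(\kappa_\theta s^\theta)$. Likewise $F(w,\cdot)\in\Rr(1/\theta)\subseteq\Rr(\kappa_\theta)$. Comparing an exponential law with its shift by $u$ shows that $(\Id-P_u)R_t$ has norm at most $2\min\{1,u/t\}$, so $P_uF\to F$ uniformly. Thus $F/\kappa_\theta\in\mathcal N_\theta$.

\paragraph{Proof of (ii).}
The signed measure $\sigma=(\Id-R_s)^b(w,\cdot)$ has mass zero. We may assume that $\sigma\ne0$ and $\df(\mu,\nu)<\infty$. As $\nu$ has a bounded density, for small $\eta>0$ the measure
$$\Pp_{W,Z}=\frac{|\sigma|}{\|\sigma\|}\otimes\mu+\eta\,\sigma\otimes(\nu-\mu)$$
is a probability, with marginals $|\sigma|/\|\sigma\|$ and $\mu$. For this algorithm,
$$\G(W,F)=\eta\,(\E_\mu-\E_\nu)[(\Id-R_s)^bF(w,\cdot)]\,.$$
Moreover $\Pp_{Z|Y_t=y}=\mu+\eta\,\phi_t(y)(\nu-\mu)$, where $\phi_t=\dd(\sigma R_t^b)/\dd\Pp_{Y_t}$. By \eqref{eq:ipm}, $D(Y_t)=\eta\,\|\sigma R_t^b\|\,\df(\mu,\nu)$. Then \eqref{eq:ortho} gives $\mathcal J_\theta\le\eta\,\kappa_\theta s^\theta\df(\mu,\nu)$, and we conclude by dividing by $\eta$. \qed

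\section{Toy models}\label{app:toy}
Let $\varrho=\E|\bar X|$. In both examples $\E|\bar X|^2=1/m$ and $\E|\bar X|^4\le3/m^2$. By H\"older's inequality, $1/\sqrt{3m}\le\varrho\le1/\sqrt m$.

\subsection{Example 1}
Marginally $B$ is $\mathrm{Binomial}(r,\frac12)$, and $\E[\bar X|B]=(-1)^B\varrho$. Let $\Delta_\delta$ be the forward difference with step $\delta$. For every function $\psi$,
\begin{equation}\label{eq:ex1}
|\E[X_J\psi(W)]|=\varrho\,\big|\E[(-1)^B\psi(\delta B)]\big|=2^{-r}\varrho\,|\Delta_\delta^r\psi(0)|\,.
\end{equation}
The left side is $|\G|$ for the loss $x\psi(w)$.

Take $\psi(w)=w+w^\alpha$. The linear part contributes nothing, since $r\ge2$. The $r$-th derivative of $w^\alpha$ never vanishes on $(0,\infty)$, so its $r$-th difference is non-zero by the mean value theorem. By homogeneity, $|\G|=c_\alpha\varrho\,\delta^\alpha$.

Now let $Z=X_J$ and $\df=\Wass$, and use the dithered grids of degree $3r$. By \eqref{eq:ex1} and Lemma \ref{lem:grid}(ii),
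$$D(W_k)=\sup_{|f|\le1}|\E[X_J\Lambda_kf(W)]|\le\varrho\min\{1,(3\delta/h_k)^r\}\,.$$
We have $\ell/C_\alpha\in\mathcal H_\alpha$ and $\alpha<r$. So the bound of Theorem \ref{thm:main} is at most
$$C_\alpha\varrho\sum_k2^{-\alpha k}\min\{1,(2^k\delta)^r\}\le C_\alpha\varrho\,\delta^\alpha\,.$$

Finally, let $\tilde\ell(w,x)=x\,\frac\delta\pi\cos(\pi w/\delta)$. Since $\psi'\ge1$, each increment of $\tilde\ell$ is the corresponding increment of $\ell$ times a number in $[-1,1]$. By \eqref{eq:ex1}, $|\tilde\G|=\varrho\,\delta/\pi$.

\subsection{Example 2}
The direction $\Theta=\bar X/|\bar X|$ is uniform and independent of $|\bar X|$. We have $\E[W^l|S]=\Theta^{l/N}$ if $N$ divides $l$, and $\E[W^l|S]=0$ otherwise. Hence $\E[\bar X\cdot W^l]$ equals $\varrho$ for $l=N$, and $0$ for all other $l$. The population loss is zero, so
$$\G=\tfrac12(2^{\alpha-1}-1)\,N^{-\alpha}\varrho\,.$$

For Brownian motion on the circle, $R_t$ multiplies $w^l$ by $(1+tl^2/2)^{-1}$. Choose $a=b>\alpha/2$. Then
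$$|(\Id-R_t)^b\psi|\le C\sum_{j\ge0}2^{-\alpha j}\min\{1,4^jt\}^b\le Ct^{\alpha/2}\,,$$
where $C$ denotes constants depending only on $\alpha$ and $b$. By Hoeffding's lemma, $(\Id-R_t)^b\Ell_S(w)$ is $(Ct^{\alpha/2}/\sqrt m)$-subgaussian.

Marginally $Y_t$ is uniform. Given $S$, its density has Fourier coefficients of modulus $(1+tN^2l^2/2)^{-b}$ at the frequencies $Nl$, and zero elsewhere. By $\KL\le\log(1+\chi^2)$ and Parseval's identity,
$$I(Y_t;S)\le i(tN^2)\,,\qquad i(u)=\log\sum_{l\in\mathbb Z}(1+ul^2/2)^{-2b}\,.$$
Here $i(u)=O(\log(1/u))$ as $u\to0$, and $i(u)=O(u^{-2b})$ as $u\to\infty$. Since $P_u\psi\to0$ uniformly, Theorem \ref{thm:noise} applies with $\tau=\infty$. It gives
$$|\G|\le\frac C{\sqrt m}\int_0^\infty t^{\alpha/2-1}\sqrt{i(tN^2)}\,\dd t\le\frac{C\,N^{-\alpha}}{\sqrt m}\,.$$

Finally, let $\tilde\psi(w)=w^N/(2N)$ and $\tilde\ell(w,x)=-x\cdot\tilde\psi(w)$. From $|w^l-w'^l|\le l|w-w'|$ we get
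$$|\tilde\psi(w)-\tilde\psi(w')|\le\tfrac12|w-w'|\le|\psi(w)-\psi(w')|\,.$$
Up to a rotation of $x$, which preserves $\Pp_X$ and the metric, each increment of $\tilde\ell$ is thus the corresponding increment of $\ell$ times a number in $[0,1]$. Moreover $\tilde\G=\varrho/(2N)$.

\section{Technicalities}\label{app:tech}
\paragraph{Measurability in $t$.}
Draw $t$ from a law equivalent to the Lebesgue measure, independently of $(W,Z)$. Then take a regular conditional law of $Z$ given $(t,Y_t)$. It is jointly measurable in $(t,y)$, and for almost every $t$ it is a version of $\Pp_{Z|Y_t=y}$. All integrals over $t$ refer to this version.

\paragraph{Divergences of the form \eqref{eq:ipm}.}
By Kantorovich--Rubinstein duality, $\Wass$ is the supremum of $\E_\mu[f]-\E_\nu[f]$ over bounded $1$-Lipschitz $f$. Each such $f$ is a bounded pointwise limit of functions
$$\min\{a_0,\ a_1+d_\Z(\cdot,z_1),\ \dots,\ a_k+d_\Z(\cdot,z_k)\}\,,$$
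with rational $a_i$ and with $z_i$ in a countable dense set. We take for $\Phi$ these functions and their negatives.

Next, fix a countable algebra that generates the Borel sets. Its elements approximate every Borel set in $(\mu+\nu)$-measure. For $2\TV$ we can hence take the $\{\pm1\}$-valued functions of this algebra. The divergence $\sqrt{\chi^2}$ is the supremum of $\E_\mu[f]-\E_\nu[f]$ over bounded $f$ with $\mathrm{Var}_\mu f<1$. So we can take the rational simple functions of the algebra with variance less than $1$.

In all three cases $\Phi\subseteq\Rr(1)$, and therefore $\df^\circ=\df$.

\end{document}
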